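# A SHORT PROOF OF STERNA-KARWAT'S THEOREM ON CONE-MAXIMAL POINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $C$ be a convex cone in a real topological linear space such that, for each closed subspace $L$, the cone $C\cap L$ is a subspace whenever its closure is one. Sterna-Karwat proved, for Hausdorff spaces, that every nonempty compact set then has a point which is maximal up to indifference with respect to $C$. We prove this directly from the definitions, with one application of Zorn's lemma. The proof needs no transfinite construction, no earlier existence theorem and no separation axiom.

## 1. Introduction

The purpose of this note is to simplify the proof of the main theorem of [10]. Let $Y$ be a real topological linear space, not necessarily Hausdorff. Let $C\subseteq Y$ be a convex cone, that is, $0\in C$, $C+C\subseteq C$ and $tC\subseteq C$ for $t\ge 0$. The cone defines a preorder on $Y$, in which $x\le y$ means $y-x\in C$. The points of a set $B\subseteq Y$ which are *maximal up to indifference* form the set

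$$E_C(B)=\{x\in B:\ b\le x \text{ for every } b\in B \text{ with } x\le b\}.$$

A bar denotes closure in $Y$. For a convex cone $D$ we put $\operatorname{lin}D=D\cap(-D)$. This is the largest linear subspace of $D$, and it is closed if $D$ is closed. Recall also that closures of convex cones and of subspaces are again convex cones and subspaces, respectively.

Suppose that $B$ is nonempty and compact. That $E_C(B)\ne\emptyset$ was shown by Hartley [5] when $Y=\mathbf R^n$, by Corley [2] when $\operatorname{lin}\bar C=\{0\}$, and by Borwein [1] when $C$ is closed. Corley asked whether an arbitrary convex cone would do. Sterna-Karwat [10, Theorem 2.2] proved that the condition $(*)$ recalled below is sufficient in every Hausdorff space. She also showed that in a metrizable space it is necessary, if all nonempty compact sets are to have maximal points [10, Proposition 2.1].

The difficulty is that the sections $B\cap(x+C)$ need not be closed, while a point maximal for $\bar C$ need not be maximal for $C$. In [10] this is overcome by constructing transfinite sequences of subspaces, cones, compact sets and points, with an appeal to Borwein's theorem at each stage. A second transfinite induction then carries maximality back to the original set.

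We take instead a minimal nonempty closed subset $K$ of $B$ which cannot be left by moving upwards in $B$. Only afterwards do we choose a subspace, namely the closed span $L$ of $K-K$. Minimality forces $C\cap L$ to be dense in $L$, and one use of $(*)$ shows that every point of $K$ is maximal.

The theorem, the condition $(*)$ and the idea of cutting the cone by closed subspaces are due to Sterna-Karwat. Passing to a minimal closed invariant set is a classical device, familiar from Birkhoff's minimal sets in topological dynamics [3] and from the usual proof of the Krein–Milman theorem [8, Chapter 3]. What is added here is the observation that minimality yields the density of $C\cap L$ in $L$. Later work on such existence theorems includes that of Luc [6], Ha [4], and Sonntag and Zălinescu [9]. We know of no earlier appearance of the argument below, but we have not had access to the full texts of these three papers, so our detailed comparison is with [10].

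## 2. Results

The hypothesis of [10] is the following.

$(*)$ *$C\cap L$ is a linear subspace whenever $L\subseteq\operatorname{lin}\bar C$ is a closed subspace for which $\overline{C\cap L}$ is a linear subspace.*

**REMARK 2.1.** As noted in [10], the three earlier cases all satisfy $(*)$. If $C$ is closed, then so is $C\cap L$. If $\operatorname{lin}\bar C=\{0\}$, then only $L=\{0\}$ occurs. In $\mathbf R^n$ a convex set has the same relative interior as its closure [7, Theorem 6.3], so a convex set whose closure is a subspace equals that subspace.

**THEOREM 2.1** (Sterna-Karwat). *If a convex cone $C$ in a real topological linear space $Y$ satisfies $(*)$, then $E_C(B)\neq\emptyset$ for each nonempty compact $B\subseteq Y$.*

PROOF. Call $A\subseteq B$ an *upper set* if $x\in A$, $b\in B$ and $x\le b$ imply $b\in A$. Consider the nonempty upper sets which are closed in $B$. The set $B$ is one of them, and by compactness so is the intersection of any nonempty chain of them. By Zorn's lemma there is one, say $K$, which is minimal under inclusion. Put

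$$L=\overline{\operatorname{span}(K-K)},\qquad D=\overline{C\cap L}.$$

Then $D$ is a closed convex cone contained in $L$. Since $K$ is an upper set,

$$x\in K,\quad b\in B,\quad x\le b\quad\Longrightarrow\quad b\in K\ \text{ and }\ b-x\in C\cap L. \tag{1}$$

Fix $a\in K$. The set $K\cap(a+D)$ contains $a$ and is closed in $B$. It is also an upper set: if $x$ belongs to it and $x\le b\in B$, then (1) gives $b\in K$ and

$$b-a=(b-x)+(x-a)\in D+D\subseteq D.$$

By minimality, $K\subseteq a+D$. As $a\in K$ was arbitrary, $K-K\subseteq D$. Being symmetric, $K-K$ therefore lies in the closed subspace $\operatorname{lin}D$, and so

$$L\subseteq\operatorname{lin}D\subseteq D\subseteq L.$$

Thus $\overline{C\cap L}=L$, and in particular $L\subseteq\operatorname{lin}\bar C$. By $(*)$, $C\cap L$ is a linear subspace. Hence in (1) we also have $x-b\in C\cap L$, so that $b\le x$. This proves $\emptyset\ne K\subseteq E_C(B)$. ■

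**REMARK 2.2.** Multiplication by scalars is not essential to the argument. Let $Y$ be an abelian topological group, and let $C\subseteq Y$ satisfy $0\in C$ and $C+C\subseteq C$. Read "subgroup" for "subspace" in $(*)$ and in the proof, and let $L$ be the closed subgroup generated by $K-K$. Then $0\in D$, $D+D\subseteq D$, and $D\cap(-D)$ is a closed subgroup. The same proof therefore gives the theorem in this setting.

By Remark 2.1, the results of Hartley, Corley and Borwein quoted in the introduction are special cases of Theorem 2.1, and none of them was used in its proof. The version for sets with a compact section [10, Corollary 2.1] follows in the same way as in that paper.

**COROLLARY 2.1.** *Suppose that the convex cone $C$ satisfies $(*)$, and that $B\subseteq Y$ and $y\in Y$ are such that $A=B\cap(y+\bar C)$ is nonempty and compact. Then $A$ contains a point of $E_C(B)$.*

PROOF. By Theorem 2.1 there is $x\in E_C(A)$. If $x\le b\in B$, then $b\in y+\bar C+C\subseteq y+\bar C$. Hence $b\in A$, and so $b\le x$. ■
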